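# Learning the unmeasured modes of a Gaussian state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what copies of the reduced state of a region reveal about the Hamiltonian of a bosonic Gaussian Gibbs state *outside* that region. For a classical Gaussian chain, the unmeasured part contributes one number, which cannot be separated from the on-site energy of the last measured site. We show that in the quantum case the failure of conditional independence makes the unmeasured part learnable. For general quadratic Hamiltonians, if a thin collar of the measured region has known couplings, heterodyne detection of $\epsilon^{-4-o(1)}\log m$ copies determines the dynamical response of the unmeasured modes to precision $\epsilon$. For layered hopping Hamiltonians in any dimension, we recover the hidden couplings themselves in polynomial time, with no parameter known in advance. With $N$ copies and $w$ modes per layer, the optimal error at depth $d$ beyond the boundary is $\bar N^{-1/4+o(1)}(\log\bar N)^{2d}$, where $\bar N=N/\log(2w)$. The lower bound holds for all measurements, and learning stops at the sharp depth $\frac18\log\bar N/\log\log\bar N$. The main tool is two-point interpolation in imaginary time.

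## 1 Introduction

There are now efficient algorithms for learning local spin Hamiltonians from Gibbs states [AAKS21, HKT22, BLMT24, CAN25], including their interaction graphs [LTW26, Ber26]. Sharp bounds are also known for the tomography of Gaussian states [CFG+26, Rub26]. In these works the learner measures the sites whose parameters it wants to know. Many devices only allow access to a surface, or to a few leads.

Our starting point is the work of Fanizza, Rouzé and Stilck França [FRS24]. They learn a sparse quadratic Hamiltonian on $m$ bosonic modes from $\epsilon^{-2-o(1)}\log m$ copies of its Gibbs state, measuring every mode. Their main obstacle is that these states lack the conditional independence of classical graphical models. As a result, their local inversion procedure inspects a ball of radius of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ around each vertex, where radius one suffices classically.

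Conditional independence is also what hides the exterior of a region from a classical observer. This suggests the question studied here:

> *Can the failure of conditional independence be used to learn the couplings of modes that are never measured? If so, how far beyond the boundary can one see?*

The answer to the first question is yes, from equal-time measurements at a single temperature. For a class containing hopping chains and disordered lattices in any dimension, we also answer the second. A hidden coupling at fixed depth costs $\epsilon^{-4+o(1)}$ copies, and the visible depth grows as $\frac18\log N/\log\log N$. Neither the exponent $4$ nor the constant $\frac18$ can be improved by entangled measurements.

The closest earlier results are of two kinds. Bairey, Arad and Lindner [BAL19], building on [QR19], use stationarity to recover the terms acting on the *interior* of a measured region, up to scale and under a genericity assumption. Burgarth, Maruyama and Nori [BMN09, BM09] recover inaccessible couplings through a gateway, but they prepare excitations and follow them *in time*. We borrow the linear constraints of the first approach and a quantitative form of the "infection" condition of the second. To our knowledge, no earlier work gives sample complexity bounds for unmeasured couplings of a general quadratic Hamiltonian from a static marginal.

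Technically, we use the Kubo–Martin–Schwinger (KMS) condition to turn equal-time data into Taylor coefficients of a correlation function at *two* imaginary times. The correlation function is entire of exponential type, the same property that underlies local inversion. Two-point interpolation, in the manner of Hermite [Her73], then predicts derivatives that involve hidden modes. Related tradeoffs between truncation and noise appear in the extrapolation of entire functions [BDM19]. Our lower bound uses Legendre polynomials in imaginary time, a basis familiar from impurity solvers [BHF+11].

## 2 Notations and Background

We write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, $|X|_{\max}$ for the largest modulus of an entry, and $\|X\|_{1\to1}$ for the largest absolute column sum. The letters $C,c$ denote positive constants that depend only on the fixed bounds on the model and may change between occurrences.

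Let $R=(X_1,P_1,\dots,X_m,P_m)^\intercal$, with $[R_u,R_v]=i\Omega_{uv}$. For a real symmetric $H>0$, the Gaussian state $\rho\propto e^{-(R-t)^\intercal H(R-t)}$ has mean $t$ and a covariance matrix $V$. Put
$$J=i\Omega,\qquad T=2HJ,\qquad \Gamma=V-J/2 .$$
The relation $(2V-i\Omega)^{-1}=\frac12(e^{T}-I)J$ of [FRS24, Sec. 4.3] reads $\Gamma=J(e^T-I)^{-1}$. Hence
$$T^\dagger J=JT,\qquad T^\dagger\Gamma=\Gamma T,\qquad \Gamma e^{T}=\Gamma+J. \tag{1}$$
The second identity is stationarity and the third is the KMS condition. We assume that $\|T\|_{1\to1}\le\Lambda$, with $\Lambda\ge1$, and that the entries of $\Gamma$ and $t$ are bounded by a constant.

A *hopping* Hamiltonian is $\sum_{u,v}K_{uv}c_u^\dagger c_v$, with $K>0$ and annihilation operators $c_u$. In this case we set $\Gamma_{uv}=\operatorname{tr}[\rho\,c_v^\dagger c_u]$. Then $\Gamma=f(K)$ with $f(x)=(e^x-1)^{-1}$, and (1) holds with $(T,J)=(K,I)$.

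The learner receives copies of the marginal $\rho_A$ on a set $A$ of modes, which we identify with the corresponding matrix indices. All other modes are *hidden*. We use the following estimate.

**Lemma 2.1** ([FRS24, Sec. 4.1.1]). *For $\zeta<1/2$, heterodyne detection of $p$ modes on $C\zeta^{-2}\log(2p/\delta)$ copies estimates every entry of $\Gamma$ on these modes within $\zeta$, with probability at least $1-\delta$.*

Gaussian unitaries on the hidden modes do not change $\rho_A$, so in general one must aim at an invariant quantity. We take the linear response of $A$ under the full dynamics,
$$\Phi(\tau)=\big([R_u(\tau),R_v]\big)_{u,v\in A}=(Je^{-i\tau T})_{AA},$$
and its moments $\mu_k=(JT^k)_{AA}$. For $k\ge2$, these include the walks of length $k$ that pass through hidden modes.

### 2.1 Collars and layered lattices

**Definition 2.1 (Collar).** Let $A=A_0\supseteq A_1\supseteq\dots\supseteq A_l$ be sets of indices, and let $\mathcal V_p$ be the space of vectors supported on $A_p$. The sets form a *collar of depth $l$* if, for all $p<l$ and a fixed constant $\Lambda'$:

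- **(C1)** $T\mathcal V_{p+1}\subseteq\mathcal V_p$;
- **(C2)** every $u\in\mathcal V_p$ equals $v+Tv'$ for some $v,v'\in\mathcal V_{p+1}$ with $\|v\|_1+\|v'\|_1\le\Lambda'\|u\|_1$.

The collar is *$\zeta$-calibrated* if the learner knows the sets and a linear map $\hat T:\mathcal V_1\to\mathcal V_0$ that satisfies (C1), (C2) and $\|(\hat T-T)v\|_1\le\zeta\|v\|_1$ on $\mathcal V_1$. It is *known* if $\zeta=0$.

Calibration involves no term of the Hamiltonian that acts on a hidden mode.

For examples, give the modes integer heights that are nonnegative exactly on $A$ and differ by at most one along edges. Suppose that each mode $x$ of height $p\in[0,l)$ has a neighbor $x^+$ of height $p+1$ whose only neighbor of height $p$ is $x$. If the coupling blocks $T_{xx^+}$ have bounded inverses, the sets $A_p=\{\text{height}\ge p\}$ form a collar: for $u$ supported on $x$, take $v'=T_{xx^+}^{-1}u$.

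This covers half-spaces and complements of boxes in $\mathbb Z^D$, as well as chains attached as leads to an arbitrary hidden network. Oscillators coupled only through their positions also qualify, if the momentum and position of a mode of height $p$ are given heights $2p$ and $2p+1$.

**Definition 2.2 (Layered Hamiltonian).** Fix constants $\lambda,\Lambda,\kappa,\Delta$. Arrange the modes in layers $-h_-,\dots,h_+$ of $w$ modes each, and let $A$ consist of the layers $j\le0$. A hopping matrix $K$ is *layered* if it is block tridiagonal, with blocks $K_{jj}=a_j$ and $K_{j,j+1}=K_{j+1,j}=b_j$, and:

1. $K\ge\lambda I$, $\|K\|_{1\to1}\le\Lambda$, and each row has at most $\Delta$ nonzero entries;
2. $b_j\ge\kappa I$ for all $j$;
3. for $j<0$, the block $b_j$ is a multiple of the identity, and $a_j$ is supported on a known symmetric pattern with at most $\Delta$ entries per row.

All numerical values, including the temperature, are unknown, and so is the graph of the hidden layers. The class contains chains ($w=1$). It also contains lattices in $\mathbb Z^D$ with uniform hopping along one axis and with arbitrary potentials, hoppings and magnetic phases within the layers. Negative hopping is converted to positive hopping by changing the sign of every other layer.

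### 2.2 Relation to Gaussian graphical models

A classical Gaussian vector with precision matrix $K$ and hidden set $B$ has marginal precision matrix
$$K_{AA}-K_{AB}K_{BB}^{-1}K_{BA}.$$
Methods for latent variables separate the two terms under sparsity, rank and incoherence assumptions [CPW12]. The hidden system enters only through the second term.

For a chain, the marginal depends on $a_0,b_0,a_1,b_1,\dots$ only through the number $a_0-b_0^2(K_{BB}^{-1})_{11}$. Any small change of the hidden parameters can be cancelled by a change of $a_0$. The problems below therefore have no classical solution, even with infinitely many samples.

## 3 Results

The first result allows squeezing, and it assumes nothing about the size, geometry or spectral gap of the hidden system.

**Theorem 3.1 (Learning the hidden response, informal).** *Fix $k$, $\tau$ and $\gamma>0$. Suppose that $A$ has a known collar of depth $(\frac12+\gamma)\log(1/\epsilon)/\log\log(1/\epsilon)$. For small $\epsilon$, heterodyne detection of*
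$$N=\mathcal O\big(\epsilon^{-4-\gamma}\log(2|A|/\delta)\big)$$
*copies of $\rho_A$ and polynomial postprocessing determine all entries of $\mu_k$ and $\Phi(\tau)$ within $\epsilon$, with probability at least $1-\delta$.*

**Proof sketch:** For $v,v'\in\mathcal V_l$, consider $g(s)=v^\dagger\Gamma e^{sT}v'$. Its first $n=2l+1$ Taylor coefficients at $s=0$ are covariances inside $A$. The KMS condition supplies $n$ more at $s=1$. Together they determine $g$ up to about $n^{-2n}$, and $g^{(n+k)}$ up to about $n^{k-n}$. Derivatives up to this order determine $\mu_k$. Thus covariances of precision $\epsilon^2$ give hidden quantities of precision about $\epsilon$. See Theorem 4.1.

For layered Hamiltonians no calibration is needed, and we obtain the optimal rate at every depth.

**Theorem 3.2 (Learning hidden layers, informal).** *Let $\bar N=N/\log(2w)$, and suppose there are at least $C\log\bar N$ layers on each side of the boundary. The optimal worst-case error for learning the blocks $a_0,b_0,\dots,b_{d-1},a_d$ from $N$ copies of $\rho_A$ is*
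$$\bar N^{-1/4+o(1)}(\log\bar N)^{2d}$$
*for $1\le d\le(\frac18-\gamma)\log\bar N/\log\log\bar N$. It is attained by heterodyne detection in polynomial time. For $d\ge(\frac18+\gamma)\log\bar N/\log\log\bar N$, every measurement has worst-case error at least a positive constant.*

**Proof sketch:** Local inversion gives $K$ far from the boundary. We carry this estimate to the boundary using stationarity, and prove that the total loss is only $\bar N^{o(1)}$. This calibrates a collar. The moments $\mu_k$ then give the hidden layers one at a time, at a cost of two moments per layer.

For the lower bound, we add a Legendre polynomial of degree $n$ and size $n^{-n}$ to the imaginary-time kernel of the hidden chain. By orthogonality, the marginal changes only by about $n^{-2n}$. See Theorem 4.2.

With exact data, there is an exact threshold.

**Theorem 3.3 (Majority rule for chains).** *Consider a hopping chain on modes $1,\dots,m$ with $K>0$ and all $b_j>0$. Let $A=\{1,\dots,p\}$, and suppose that $a_j,b_j$ are known for $j<p$. The map $K\mapsto\rho_A$ is injective on these chains if and only if $p>m/2$.*

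This resembles Hochstadt's half-inverse theorem for Jacobi matrices [Hoc79], which takes the whole spectrum as input. Here no eigenvalue is given.

### 3.1 Comments and future directions

The hard instances for Theorem 3.2 have a known collar, and for $d=1$ they differ in $\mu_2$. So the exponent $4$ in Theorem 3.1 is also optimal. Our rates are asymptotic, and we have not optimized the $\bar N^{o(1)}$ factors. The following questions remain open.

- We remove the calibration assumption only for layered Hamiltonians. Can it be removed for every collar?
- Our lower bound uses a hidden chain whose length grows with $N$. What is the optimal rate when the hidden modes form clusters of bounded size?
- Our interpolation needs exponential type, which generally fails uniformly in the system size for interacting models. Can hidden couplings still be learned there?

## 4 Methods

### 4.1 Interpolation in imaginary time

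**Lemma 4.1.** *Let $g$ be entire, with $|g(s)|\le Be^{\Lambda|s|}$. Let $P$ be a polynomial of degree less than $2n$ such that $|P^{(p)}(s)-g^{(p)}(s)|\le\zeta$ for $p<n$ and $s\in\{0,1\}$. Then, for $p\le2n$ and $s\in\{0,1\}$,*
$$|P^{(p)}(s)-g^{(p)}(s)|\le C^nn^p\,(\zeta+Bn^{-2n}).$$

*Proof.* Let $Q$ be the Taylor polynomial of $g$ at $0$ of degree $2n-1$. Cauchy's estimate on the circle of radius $4n$ gives $|g-Q|\le C^nBn^{-2n}$ on $|s|\le2$. Hence the first $n$ Taylor coefficients of $P-Q$, at both $0$ and $1$, are bounded by $\eta=\zeta+C^nBn^{-2n}$.

Write $P-Q=(1-s)^nU(s)+s^nW(1-s)$, with $\deg U,\deg W<n$. The polynomial $U$ is the truncated Taylor series of $(P-Q)(1-s)^{-n}$ at $0$. Its coefficients are therefore bounded by $\eta\sum_{i<n}\binom{n+i-1}{i}\le4^n\eta$, and the same holds for $W$.

It follows that $|P-g|\le C^n\eta$ on $|s|\le2$. Cauchy's estimate on the unit circles around $0$ and $1$ contributes a factor $p!\le4^nn^p$. ∎

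### 4.2 Learning the hidden response

**Theorem 4.1.** *Let $n=2l+1$ and $\zeta\le1$. Suppose that $A$ has a $\zeta$-calibrated collar of depth $l$, and that $|\hat\Gamma-\Gamma_{AA}|_{\max}\le\zeta$. In time polynomial in $|A|$ and $n$, one can compute matrices $\hat\mu_k$ with*
$$|\hat\mu_k-\mu_k|_{\max}\le C^nn^{n+k}(\zeta+n^{-2n}),\qquad 0\le k\le n. \tag{2}$$
*In particular, for a known collar, $Cn^{4n}\log(2|A|/\delta)$ copies give, with probability at least $1-\delta$,*
$$|\hat\mu_k-\mu_k|_{\max}\le C^nn^{k-n},\qquad |\hat\Phi(\tau)-\Phi(\tau)|_{\max}\le\Big(\frac{C(1+|\tau|)}{n}\Big)^n\quad(|\tau|\le n). \tag{3}$$

*Proof.* Take $v,v'\in\mathcal V_l$ of unit $\ell_1$ norm, and let $g(s)=v^\dagger\Gamma e^{sT}v'$. Then $|g(s)|\le Ce^{\Lambda|s|}$. By (1),
$$g^{(p+p')}(0)=(T^pv)^\dagger\,\Gamma\,T^{p'}v',\qquad g^{(p+p')}(1)=(T^pv)^\dagger(\Gamma+J)\,T^{p'}v' .$$
For $p\le l$, condition (C1) gives $T^pv\in\mathcal V_0$, and telescoping gives $\|\hat T^pv-T^pv\|_1\le C^n\zeta$. Substituting $\hat T$ and $\hat\Gamma$, we obtain all derivatives of order at most $2l=n-1$, at both points, within $C^n\zeta$.

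Let $P$ be the polynomial of degree less than $2n$ with these estimated derivatives. For every $r$, the KMS condition gives
$$g^{(r)}(1)-g^{(r)}(0)=v^\dagger JT^rv'. \tag{4}$$
By Lemma 4.1, for $r\le2n$, the number $P^{(r)}(1)-P^{(r)}(0)$ estimates (4) within $C^nn^r(\zeta+n^{-2n})$.

Now let $u$ be a basis vector of $\mathcal V_0$. Applying (C2) for $\hat T$ in $l$ rounds, and collecting equal powers after each round, gives
$$u=\sum_{p=0}^l\hat T^pv_p,\qquad v_p\in\mathcal V_l,\qquad \sum_p\|v_p\|_1\le C^n .$$
This takes $\mathcal O(l^2)$ decompositions, each of which is an $\ell_1$ minimization. The vector $\tilde u=\sum_pT^pv_p$ satisfies $\|u-\tilde u\|_1\le C^n\zeta$. Decompose a second basis vector $u'$ in the same way. By (1),
$$\tilde u^\dagger JT^k\tilde u'=\sum_{p,p'\le l}v_p^\dagger JT^{p+p'+k}v'_{p'} .$$
The left side is within $C^n\zeta$ of the entry $u^\dagger\mu_ku'$. Every exponent on the right is less than $n+k\le2n$, so estimating each term as above proves (2).

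Lemma 2.1 with $\zeta=n^{-2n}$ gives the first bound in (3). For the second, set $\hat\Phi(\tau)=\sum_{k<n}(-i\tau)^k\hat\mu_k/k!$. The retained terms contribute an error of at most $C^n(1+|\tau|)^nn^{-n}e^n$. The omitted terms contribute at most $(\Lambda|\tau|)^ne^{\Lambda n}/n!$. ∎

For fixed $k$ and $\tau$, the bounds (3) fall below $\epsilon$ at an odd $n=(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$. Then $n^{4n}=\epsilon^{-4-o(1)}$, which proves Theorem 3.1.

### 4.3 Calibrating the collar from the same data

In this subsection $K$ is layered, $E=e^K$, and $M=\Gamma^{-1}=E-I$. Both $\Gamma$ and $M$ have bounded operator norm. The indices $i,j$ refer to layers, and for $j<0$ we treat $b_j$ as a number. We need two nondegeneracy statements. The first is proved in Appendix A.

**Lemma 4.2.** *Let $i<j\le0$, with $p=j-i$ larger than a constant. Then*
$$E_{ij}=\frac{b_i\cdots b_{j-1}}{p!}\,W_{ij},$$
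*where $\|W_{ij}\|,\|W_{ij}^{-1}\|\le C$ and $\|W_{i,j-1}-W_{ij}\|\le Cp^{-1/2}$.*

The second says that a local observable is determined by its correlations with one side. It is a quantitative lattice relative of the Reeh–Schlieder property [RS61].

**Lemma 4.3.** *There is a constant $n_0$ with the following property. Let $-h_-+2n_0\le j\le-1$. If $u$ is supported on the layers $j,j+1$ and has at most $\Delta+1$ nonzero entries, then*
$$\|u\|_\infty\le C\eta,\qquad \eta:=\max\{|(\Gamma u)_v|:\ v\text{ in the layers }[j-2n_0,j-1]\}.$$

*Proof.* For a mode $v$ in layer $j-n_0$, let $g(s)=e_v^\dagger\Gamma e^{sK}u$. Then $|g(s)|\le C\|u\|_\infty e^{\Lambda|s|}$. For $p<n_0$, the vector $K^pe_v$ is supported on the layers $[j-2n_0,j-1]$. Hence $|g^{(p)}(0)|\le\Lambda^{n_0}\eta$, and $g^{(p)}(1)=g^{(p)}(0)$ by (4).

Lemma 4.1 with $P=0$, together with (4), gives
$$|(K^pu)_v|\le C^{n_0}\big(n_0^{n_0}\eta+n_0^{-n_0}\|u\|_\infty\big),\qquad p\in\{n_0,n_0+1\},$$
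with $C$ independent of $n_0$.

Let $u^{(j)},u^{(j+1)}$ be the two parts of $u$, and let $b=b_{j-n_0}\cdots b_{j-1}\ge\kappa^{n_0}$. On layer $j-n_0$, the vector $K^{n_0}u$ equals $b\,u^{(j)}$. On the same layer, $K^{n_0+1}u$ equals $b\,b_ju^{(j+1)}$ plus a vector with entries at most $\Lambda^{n_0+1}\|u^{(j)}\|_\infty$. Therefore
$$\|u\|_\infty\le C^{n_0}\big(n_0^{n_0}\eta+n_0^{-n_0}\|u\|_\infty\big).$$
Choose $n_0$ so that $(C/n_0)^{n_0}\le1/2$. ∎

**Proposition 4.1.** *Let $n$ be large, let $q=\lceil C_1n\log n\rceil$ for a suitable constant $C_1$, and let $h_-\ge5q$. Suppose that $\hat\Gamma$ approximates $\Gamma$ entrywise within $C^nn^{-2n}$ on the layers $[-5q,0]$. Then all $a_j,b_j$ with $-3q\le j\le-1$ can be estimated within $C^nn^{-2n}$ in operator norm, for a larger $C$, in time polynomial in $w$ and $2^n$.*

*Proof.* Throughout, $\zeta$ denotes a bound of the form $C^nn^{-2n}$, whose constant is enlarged a bounded number of times. Split $M=M_0+M_1$, where $M_0=\sum_{k=1}^{2n}K^k/k!$. The matrix $M_0$ has range $2n$ and at most $C^n$ nonzero entries per row, while $\|M_1\|_{1\to1}\le\zeta$.

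*Step 1: an estimate far from the boundary.* We use local inversion [FRS24]. Let $D$ consist of the layers $[-4q,-q]$. For $u\in D$, let $\mathcal N$ be the ball of radius $2n$ around $u$ in the known graph, and define $\hat Me_u=(\hat\Gamma_{\mathcal N\mathcal N})^{-1}e_u$. Restricting $\Gamma Me_u=e_u$ to $\mathcal N$ gives
$$\Gamma_{\mathcal N\mathcal N}(Me_u)_{\mathcal N}=e_u-\Gamma_{\mathcal N\mathcal N^c}(M_1e_u)_{\mathcal N^c}.$$
Since $\|(\Gamma_{\mathcal N\mathcal N})^{-1}\|\le C$ and $|\mathcal N|\le C^n$, we get $\|\hat Me_u-Me_u\|_2\le\zeta$. Outside the balls the error equals $-M_1$. So all row and column sums of $(\hat M-M)_{DD}$ are at most $\zeta$, and so is its operator norm.

Replace $\hat M_{DD}$ by its Hermitian part and put $\tilde K=\log(I+\hat M_{DD})$. The logarithm is Lipschitz in operator norm on matrices $\ge I/2$, so $\|\tilde K-\log(E_{DD})\|\le\zeta$. By the integral formula for the logarithm and block inversion,
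$$\log(E_{DD})-K_{DD}=-\int_0^\infty\big((E+s)^{-1}\big)_{DD^c}\,E_{D^cD}\,(E_{DD}+s)^{-1}\,ds .$$
We bound the first factor by polynomial approximation, as in [DMS84]. The functions $x\mapsto(1+s)/(e^x+s)$ are analytic and bounded on $\{\operatorname{Re}x\ge-1,\ |\operatorname{Im}x|\le1\}$, uniformly in $s\ge0$. By Bernstein's theorem [Tre13, Thm. 8.2], they are within $Ce^{-cq}$ on $[0,\Lambda]$ of polynomials of degree $q$.

Such a polynomial in $K$ does not connect the layers $[-3q,-2q]$ to $D^c$. On the rows in these layers, the integrand therefore has norm at most $Ce^{-cq}(1+s)^{-2}$. For large $C_1$, we conclude that $\tilde K$ and $K$ agree within $\zeta$ on the layers $[-3q,-2q]$.

*Step 2: a convex program.* Following [BAL19], we impose stationarity. For $-3q\le j\le-1$, find Hermitian $\hat a_j$ with the known pattern and real numbers $\hat b_j$, with all entries bounded by $\Lambda$, such that the resulting matrix $\hat K$ satisfies:

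- $|\hat K-\tilde K|_{\max}\le\zeta$ on the layers $[-3q,-2q]$;
- $|\hat K\hat\Gamma-\hat\Gamma\hat K|_{\max}\le2\Lambda\zeta$ on the layers $[-3q+1,-1]$.

These constraints involve only the listed unknowns and measured entries of $\hat\Gamma$. The true parameters satisfy them, because $K$ commutes with $\Gamma$.

Take any solution. Let $X$ be the block tridiagonal matrix with blocks $\alpha_j=\hat a_j-a_j$ and $\xi_j=\hat b_j-b_j$ for $-3q\le j\le-1$, and zero blocks otherwise. The entries of $Z=X\Gamma-\Gamma X$ are at most $\zeta$ on the layers $[-3q+1,-1]$, and at most $C$ everywhere. It remains to bound $X$.

*Step 3: propagation up to layer $-10n$.* We have $EX-XE=MZM$. The splitting $M=M_0+M_1$ shows that its entries on the layers $[-3q+2n+1,-2n-1]$ are at most $\zeta$. Up to a term of norm $\zeta$, this matrix equals $[M_0,X]$, which has at most $C^n$ nonzero entries per row and column. Hence $\|(EX-XE)_{ij}\|\le\zeta$ for $i,j$ in this range. Explicitly,
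$$(EX)_{ij}=\xi_{j-1}E_{i,j-1}+E_{ij}\alpha_j+\xi_jE_{i,j+1},$$
$$(XE)_{ij}=\xi_{i-1}E_{i-1,j}+\alpha_iE_{ij}+\xi_iE_{i+1,j}.$$

Put $r=\lceil\sqrt n\rceil$ and $y_j=|\xi_{j-1}|+\|\alpha_j\|$. Let $-2q\le j<-2n$ and $i=j-p$, with $p\in\{r,2r\}$. Multiply on the left by $E_{ij}^{-1}$, whose norm is at most $Cp!\kappa^{-p}\le C^n$. Lemma 4.2 gives
$$\Big\|\frac{p\,\xi_{j-1}}{b_{j-1}}\big(I+\mathcal O(r^{-1/2})\big)+\alpha_j\Big\|\le\frac Cr\,y_{j+1}+Cr\max_{k\le j-r+1}y_k+\zeta .$$
Subtracting the expressions for the two values of $p$ bounds $r|\xi_{j-1}|$ by a constant times the right side. Either expression then bounds $\|\alpha_j\|$. Thus
$$y_j\le\frac Cr\,y_{j+1}+Cr\max_{k\le j-r+1}y_k+C\zeta,\qquad -2q\le j<-2n. \tag{5}$$
We also know that $y_j\le C\zeta$ for $j<-2q$, and that $y_{-2n}\le C$.

To solve (5), define the increasing weights
$$\omega_j=\zeta\,r^{2(j+3q)/(r-1)}+r^{(j+2n)/2},\qquad -3q\le j\le-2n .$$
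For $r\ge5$ they satisfy $\omega_{j+1}\le\sqrt r\,\omega_j$ and $\omega_{j-r+1}\le r^{-2}\omega_j$. Hence $S=\max_jy_j/\omega_j$ obeys $S\le Cr^{-1/2}S+C$, and so $S\le C$ for large $n$.

The first term of $\omega_j$ is at most $\zeta\exp(\mathcal O(\sqrt n\log^2n))$. The second is at most $n^{-2n}$ when $j\le-10n$. After enlarging $\zeta$, we obtain $y_j\le\zeta$ for all $j\le-10n$.

*Step 4: the last $10n$ layers.* Put $x_j=\|\alpha_j\|+|\xi_j|$, and let $-10n\le j\le-1$. Take a column of $X$ in layer $j$, and let $u$ be its part in the layers $j,j+1$. For a mode $v$ in the layers $[j-2n_0,j-1]$, the corresponding entry of $Z$ is $-(\Gamma u)_v$ plus terms involving only $\alpha_i,\xi_i$ with $i<j$. Therefore
$$|(\Gamma u)_v|\le C\big(\zeta+\max_{i<j}x_i\big).$$
Lemma 4.3 and the sparsity of $\alpha_j$ give $x_j\le C(\zeta+\max_{i<j}x_i)$, with $C$ independent of $n$. Iterating $10n$ times yields $x_j\le C^n\zeta$ for all $j\le-1$. ∎

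### 4.4 Learning hidden layers

**Definition 4.1 (Problem: hidden Hamiltonian learning).** Let $\mathcal R(N,d)$ be the infimum of all $\epsilon$ with the following property. Some measurement on $\rho_A^{\otimes N}$ estimates each of $a_0,b_0,\dots,b_{d-1},a_d$ within $\epsilon$ in operator norm, with probability at least $2/3$, for every layered $K$.

Let $\bar N=N/\log(2w)$, and let $n$ be the largest odd integer with $n^{4n}\le\bar N$. Then
$$n^{4n}\le\bar N\le C^nn^{4n},\qquad n=\Big(\frac14+o(1)\Big)\frac{\log\bar N}{\log\log\bar N}. \tag{6}$$

**Theorem 4.2.** *Let $\bar N$ be large, $h_-\ge C\log\bar N$ and $h_+\ge\log\bar N$. In (b) and (c), assume $\lambda\le1$, $\Lambda\ge11$, $\kappa\le1/2$ and $\Delta\ge3$.*

*(a) For $1\le d<n/2$, we have $\mathcal R(N,d)\le C^nn^{2d-n}$. This is attained by heterodyne detection in time polynomial in $w$ and $N$.*

*(b) For $1\le d<n/2$, we have $\mathcal R(N,d)\ge C^{-n}n^{2d-n}$.*

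*(c) For fixed $\gamma\in(0,1)$ and $(\frac12+\gamma)n\le d\le h_+$, we have $\mathcal R(N,d)\ge c$ once $\bar N$ is large in terms of $\gamma$.*

By (6), $C^{\pm n}n^{2d-n}=\bar N^{-1/4+o(1)}(\log\bar N)^{2d}$ uniformly for $d<n/2$. So Theorem 3.2 follows.

*Proof of (a).* Lemma 2.1, applied to the last $5q+1=\mathcal O(\log\bar N)$ measured layers, supplies the input of Proposition 4.1. Let $\hat K$ be its output.

Set $l=(n-1)/2$, and let $A_p$ consist of the layers $[-n+p,-p]$. Condition (C1) holds for both $K$ and $\hat K$. For (C2), shift a vector in an end layer of $A_p$ one layer inward and divide it by the corresponding $\hat b_j\ge\kappa/2$. Its image under $\hat K$ is the original vector plus an element of $\mathcal V_{p+1}$, because $A_{p+1}$ has at least two layers. We thus have a $C^nn^{-2n}$-calibrated collar.

Theorem 4.1, applied with measured set $A_0$, estimates the entries of $K^k$ on the layers $-1,0$ within $C^nn^{k-n}$, for all $k\le2d+1$. Set to zero each estimate whose modulus does not exceed this error bound. Since $K^k$ has at most $\Delta^k$ nonzero entries per row and column, the error is now at most $C^nn^{2d-n}$ in operator norm.

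We finish with a block form of the classical passage from moments to recurrence coefficients [Gau04]. Let $\mathcal D_j$ be the family of blocks
$$\Lambda^{-k}(K^k)_{ii'},\qquad i,i'\in\{j-1,j\},\qquad 0\le k\le2(d-j)+1 .$$
They all have norm at most one, and we have just estimated $\mathcal D_0$. The family $\mathcal D_j$ gives $a_j$ and $b_{j-1}$ directly. For $j<d$, with $\iota_j$ the isometry onto layer $j$,
$$b_j=\big((K^2)_{jj}-a_j^2-b_{j-1}^2\big)^{1/2},\qquad \iota_{j+1}=(K\iota_j-\iota_ja_j-\iota_{j-1}b_{j-1})\,b_j^{-1}.$$
Since $(K^k)_{ii'}=\iota_i^\dagger K^k\iota_{i'}$, each member of $\mathcal D_{j+1}$ is obtained from $\mathcal D_j$ by a bounded number of sums and products, one square root and one inverse. With estimated inputs, we take the Hermitian part before the square root.

Because $b_j\ge\kappa I$, this map is $C$-Lipschitz in operator norm within a distance $c$ of the true data, with constants independent of $j$ and $w$. After $d$ steps the error is at most $C^{n+d}n^{2d-n}$, provided this number is below $c$. Otherwise the zero estimator, whose error is at most $\Lambda$, proves the claim with a larger $C$. ∎

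### 4.5 Lower bounds

We first take $w=1$. Fix the measured part by $a_j=5$ for $j\le0$ and $b_j=1$ for $j<0$. Describe the hidden part by the measure $\nu$, equal to $b_0^2$ times the spectral measure of the hidden block at site $1$.

By the theory of orthogonal polynomials [Gau04], every positive measure with $h_+$ atoms arises from exactly one choice of $a_j$ and $b_j>0$. The atoms are the eigenvalues of the hidden block, and
$$b_0^2\cdots b_j^2=\min\Big\{\int P^2d\nu:\ P\text{ monic of degree }j\Big\},\qquad j<h_+. \tag{7}$$

Let $\nu_0$ correspond to $a_j\equiv5$ and $b_j\equiv1$. It is supported in $[3,7]$. Its monic orthonormal polynomials are the Chebyshev polynomials $U_j(y)$, $j<h_+$, in the variable $y=(x-5)/2$. Note that $h_+\ge4n$ by (6).

Our alternatives are $\nu=(1+\phi)\nu_0$, with $|\phi|\le1/2$. By (7), they have $b_j\in[1/2,2]$. The measured and hidden blocks both have spectrum in $[3,7]$. So the full matrix has spectrum in $[1,9]$ and column sums at most $11$, and it is layered. Write $\Gamma^\phi$ for its matrix $\Gamma_{AA}$, and define
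$$\chi_\phi(s)=\int f(x)e^{sx}\phi(x)\,d\nu_0(x).$$
Norms of functions of $s$ are taken in $L^2[0,1]$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $n$.

**Lemma 4.4.** *For $|\phi|\le1/2$,*
$$\|\Gamma^\phi-\Gamma^0\|_F\le C\|\Pi\chi_\phi\|+C^nn^{-n}\|\chi_\phi\|+C\|\chi_\phi\|^2 .$$

*Proof.* Let $z_k=2\pi ik$. Recall that $f(x)=-\frac12+\sum_{k\in\mathbb Z}(x-z_k)^{-1}$, summed symmetrically. Let $G_k$ and $G_k'$ be the $AA$ blocks of the resolvents at $z_k$ of the reference chain $K$ and of the perturbed chain. Their norms are at most $C/(1+|k|)$.

With $e$ the basis vector of site $0$, the Schur complement formula gives
$$G_k'-G_k=\sigma_kG_kee^\dagger G_k',\qquad \sigma_k=\int\frac{\phi\,d\nu_0}{x-z_k}=\int_0^1\chi_\phi(s)e^{-z_ks}ds .$$
In particular $|\sigma_k|\le\|\chi_\phi\|$. Substituting this identity into itself and summing over $k$, we find
$$\Gamma^\phi-\Gamma^0=Y_{AA}+\mathcal O(\|\chi_\phi\|^2),\qquad Y=\sum_k\sigma_k(K-z_k)^{-1}ee^\dagger(K-z_k)^{-1}.$$
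The error bound holds in Frobenius norm, since each summand has rank one.

By Parseval's identity,
$$\Psi(x):=\sum_k\frac{\sigma_k}{x-z_k}=\int_0^1\chi_\phi(s)f(x)e^{(1-s)x}ds .$$
In an eigenbasis of $K$, the entries of $Y$ are those of $ee^\dagger$ multiplied by divided differences of $-\Psi$. Hence $\|Y\|_F\le\sup_{[1,9]}|\Psi'|$.

Now $\Psi'(x)$ is the inner product of $\chi_\phi$ with $F_x(s)=\partial_x\big(f(x)e^{(1-s)x}\big)$. Uniformly for $x\in[1,9]$, we have $\|F_x\|\le C$, and Taylor expansion in $s$ gives $\|(I-\Pi)F_x\|\le C^nn^{-n}$. Splitting the inner product along $\Pi$ and $I-\Pi$ finishes the proof. ∎

**Lemma 4.5.** *Let $Q$ be a real polynomial of degree at most $n$, with $|Q|\le\theta n^{-n}$ on $[0,1]$. There is a real function $\phi$ with $|\phi|\le C^n\theta$ on $[3,7]$ and $|\chi_\phi-Q|\le C^n\theta n^{-2n}$ on $|s|\le2$.*

*Proof.* Expanding $Q$ in the Legendre polynomials of $[0,1]$ shows that its coefficients are at most $C^n\theta n^{-n}$. So $|Q^{(k)}(0)|\le C^n\theta$ for all $k$.

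Write $U_j(y)=\sum_ku_{jk}x^k$. The three-term recurrence gives $\sum_k|u_{jk}|\le7^j$. Define
$$\phi(x)=\frac1{f(x)}\sum_{j<2n}U_j(y)\sum_ku_{jk}Q^{(k)}(0).$$
Then $|\phi|\le C^n\theta$, and orthonormality gives $\int x^kf\phi\,d\nu_0=Q^{(k)}(0)$ for $k<2n$. So $Q$ is the Taylor polynomial of $\chi_\phi$ of degree $2n-1$. On $|s|\le2$, the remainder is at most $C^n\theta/(2n)!$. ∎

**Lemma 4.6.** *There is a constant $c_0>0$ with the following property. Suppose that $|\phi|\le1/2$ and $\|\Gamma^\phi-\Gamma^0\|_F\le c_0\bar N^{-1/2}$. If the two chains differ by at least $2\epsilon$ in one of $b_0,a_1,\dots,b_{d-1},a_d$, then $\mathcal R(N,d)\ge\epsilon$, for any width $w$.*

*Proof.* Take $w$ uncoupled chains. Under the null hypothesis, all are reference chains. Under the alternative, one uniformly random chain is perturbed. All these Hamiltonians are layered.

A marginal with matrix $\Gamma^\phi$ is a mixture of coherent states, whose amplitudes are circular complex Gaussian with covariance $\Gamma^\phi$ (the Glauber–Sudarshan representation [Ser17]). Every measurement on $N$ copies can therefore be simulated from $N$ samples of the amplitudes.

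Let $B=(\Gamma^0)^{-1/2}(\Gamma^\phi-\Gamma^0)(\Gamma^0)^{-1/2}$. Since $\Gamma^0\ge f(9)I$, a small enough $c_0$ ensures $\|B\|_F^2\le1/(16\bar N)$. By independence of the chains and Gaussian integration, the chi-squared divergence of the alternative from the null is
$$\frac{\det(I-B^2)^{-N}-1}{w}\le\frac{e^{2N\|B\|_F^2}-1}{w}\le\frac{(2w)^{1/8}-1}{w}\le\frac14 .$$
So the total variation distance is at most $1/4$. An estimator with error less than $\epsilon$ would identify each hypothesis with probability at least $2/3$, which requires distance at least $1/3$. ∎

*Proof of Theorem 4.2(b).* Apply Lemma 4.5 to $Q(s)=\theta n^{-n}L_n(2s-1)$, where $L_n$ is the Legendre polynomial and $\theta=C_2^{-n}$. For large $C_2$, we have $|\phi|\le1/2$. Since $\Pi Q=0$, Lemma 4.4 and (6) give
$$\|\Gamma^\phi-\Gamma^0\|_F\le C^n\theta n^{-2n}\le c_0\bar N^{-1/2}.$$

Let $k=2d-2$. Because $f(x)(e^x-1)=1$,
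$$\int x^kd\nu-\int x^kd\nu_0=\chi_\phi^{(k)}(1)-\chi_\phi^{(k)}(0).$$
As $n-k$ is odd,
$$Q^{(k)}(1)=-Q^{(k)}(0)=\theta n^{-n}\frac{(n+k)!}{k!\,(n-k)!}\ge\theta n^{k-n}.$$
By Cauchy's estimate, replacing $Q$ by $\chi_\phi$ changes each of these derivatives by at most $C^n\theta n^{k-2n}$. For large $n$, the $k$th moments therefore differ by at least $\theta n^{k-n}$.

The $k$th moment is $b_0^2$ times a sum over closed walks of length $2d-2$ from site $1$ in the hidden chain. It is thus a $C^d$-Lipschitz function of $b_0,a_1,\dots,b_{d-1}$ in the maximum norm. One of these parameters must differ by at least $C^{-n}n^{2d-n}$, and Lemma 4.6 applies. ∎

*Proof of Theorem 4.2(c).* By monotonicity we may take $d=\lceil(\frac12+\gamma)n\rceil$. Let
$$\psi=(1-y^2)U_{2d-2}(y),\qquad \phi_1=c_1\psi/f,$$
where $c_1>0$ is a small constant. We have $|\psi|\le1$ on $[3,7]$, and $\psi$ is orthogonal in $L^2(\nu_0)$ to all polynomials of degree less than $2d-4$. Hence
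$$\|\chi_{\phi_1}\|\le\frac{C^d}{(2d-4)!}\le C^nn^{-(1+2\gamma)n}.$$

The polynomial $Q=-\Pi\chi_{\phi_1}$ is bounded by $n\|\chi_{\phi_1}\|$ on $[0,1]$. Lemma 4.5 applies with $\theta=C^nn^{-2\gamma n}$ and gives a function $\phi_2$ with $\sup|\phi_2|=o(1)$. Put $\phi=\phi_1+\phi_2$. For small $c_1$, we have $|\phi|\le1/2$. Moreover $\|\Pi\chi_\phi\|\le C^n\theta n^{-2n}$ and $\|\chi_\phi\|\le C^n\theta n^{-n}$. By Lemma 4.4 and (6), for large $n$,
$$\|\Gamma^\phi-\Gamma^0\|_F\le C^nn^{-2\gamma n}n^{-2n}\le c_0\bar N^{-1/2}.$$

It remains to show that $b_{d-1}$ moves by a constant. In (7), write $P=U_j+P_1$ with $\deg P_1<j$. The terms containing $P_1$ are
$$2\int U_jP_1\phi\,d\nu_0+\int P_1^2(1+\phi)\,d\nu_0\ge-2\sup|\phi|^2,$$
and they vanish for $P_1=0$. So the minimum equals $1+\int U_j^2\phi\,d\nu_0+\mathcal O(\sup|\phi|^2)$.

Divide the minima for $j=d-1$ and $j=d-2$, and use $U_{d-1}^2-U_{d-2}^2=U_{2d-2}$. This gives
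$$b_{d-1}^2=1+c_1\int\frac{(1-y^2)U_{2d-2}^2}{f}\,d\nu_0+\mathcal O(c_1^2)+o(1).$$
We have $1/f\ge1$ on $[3,7]$. The recurrence $2yU_k=U_{k+1}+U_{k-1}$ gives $\int(1-y^2)U_{2d-2}^2\,d\nu_0=1/2$. So $b_{d-1}^2\ge1+c_1/4$ for small $c_1$ and large $n$, and Lemma 4.6 applies. ∎

### 4.6 Exact recovery of finite chains

*Proof of Theorem 3.3.* Let $\nu$ now be the spectral measure of $K$ at site $1$. It has $m$ atoms and determines $K$. For $j\le p$ we have $e_j=P_{j-1}(K)e_1$, where $P_{j-1}$ is a known polynomial of degree $j-1$.

The products $P_iP_j$ with $i,j<p$ span the polynomials of degree at most $2p-2$. By orthonormality, $\int x^kd\nu$ is therefore known for $k\le2p-2$. For the same reason, knowing $\rho_A$ is equivalent to knowing the $2p-1$ numbers $\int x^kf\,d\nu$, $k\le2p-2$.

Suppose that $\nu$ and $\nu'$ give the same marginal. Since $e^xf=1+f$, the signed measure $f\cdot(\nu-\nu')$ annihilates the $4p-2$ functions $x^k$ and $x^ke^x$ with $k\le2p-2$. By Rolle's theorem, a nonzero combination of these functions has at most $4p-3$ real zeros. They can thus interpolate arbitrary values at any $4p-2$ points. If $p>m/2$, the signed measure has at most $2m\le4p-2$ atoms, so it vanishes.

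If $p\le m/2$, the unknowns $a_p,b_p,\dots,a_m$ range over an open set of dimension $2(m-p)+1>2p-1$. By invariance of domain, no continuous map from this set to $\mathbb R^{2p-1}$ is injective. ∎

## Appendix A: Far off-diagonal blocks of $e^K$

*Proof of Lemma 4.2.* Expand $e^K$ in a Dyson series around the block diagonal part of $K$. The block $E_{ij}$ becomes a sum over nearest-neighbor walks on the layers from $i$ to $j$.

Every walk crosses each bond $i,\dots,j-1$ at least once, which produces the scalar factor $b=b_i\cdots b_{j-1}$. There are at most $\binom{p+2k}{k}$ walks of length $p+2k$, and each contributes at most $b\,\Lambda^{2k}e^\Lambda/(p+2k)!$ in norm. The walks with $k\ge1$ therefore contribute at most
$$b\,e^\Lambda\sum_{k\ge1}\frac{\Lambda^{2k}}{k!\,(p+k)!}\le\frac b{p!}\cdot\frac Cp .$$
The direct walk contributes
$$\frac b{p!}\,\mathbb E\big[e^{s_ia_i}e^{s_{i+1}a_{i+1}}\cdots e^{s_ja_j}\big],$$
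where $(s_i,\dots,s_j)$ is uniform on the simplex $\sum_ks_k=1$.

Realize $s_k=\tau_k/S$, where the $\tau_k$ are independent exponential variables of mean $1/(p+1)$ and $S=\sum_k\tau_k$. Differentiating with respect to the common scale gives
$$\Big\|\prod_ke^{\tau_ka_k}-\prod_ke^{s_ka_k}\Big\|\le\Lambda|S-1|e^{\Lambda(S+1)},$$
with all products taken in increasing order of $k$. We have $\mathbb E(S-1)^2=1/(p+1)$, and $\mathbb Ee^{2\Lambda S}\le C$ for $p\ge4\Lambda$. By Cauchy–Schwarz and independence,
$$W_{ij}=F_{ij}+\mathcal O(p^{-1/2}),\qquad F_{ij}=\prod_{k=i}^j\Big(I-\frac{a_k}{p+1}\Big)^{-1}.$$

Both $F_{ij}$ and its inverse have bounded norm, so the same holds for $W_{ij}$ when $p$ is large. Passing from $F_{ij}$ to $F_{i,j-1}$ removes one factor $I+\mathcal O(1/p)$ and changes each of the other $p$ factors by $\mathcal O(1/p^2)$. Thus $\|F_{ij}-F_{i,j-1}\|\le C/p$, which gives the last assertion. ∎
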